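\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\hangle}{\widehat{\angle}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]

\title{Observable errors and regression rates\\ in independent component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent Abstract:\\

The error of an independent component analysis can be bounded from the data, by running any equivariant estimator on two independent copies of the observations placed side by side. The bound requires only independent sources with finite variance and a covariance estimate of fixed relative accuracy. It yields a rule for the bandwidth of the quadratic dependence which matches, up to a constant, the best bandwidth of a grid on a doubled subsample.

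We then consider a fixed number of sources with bounded fourth moments and densities that are H\"older continuous in $L^1$. For every class of such laws bounded away from the Gaussian, a source of the class is extracted at the minimax rate of simple linear regression with errors in that class, up to a logarithmic factor in the sample size. The regression rate is also a lower bound when one other source is bounded and has a bounded density. One procedure attains and certifies these rates for countably many classes at once.\\

\noindent Keywords:\\

independent component analysis, dependence measure, bandwidth selection, adaptive confidence sets, minimax rates, exchangeability.

\section{Introduction}

Independent component analysis (ICA) recovers independent sources from their linear mixtures \cite{comon}. When the source laws are unknown, its statistical theory has centred on the rate $N^{-1/2}$, where $N$ is the sample size. Chen and Bickel obtained this rate for a contrast based on characteristic functions \cite{cb05}, and then efficiency for regular densities \cite{cb06}. Ilmonen and Paindaveine \cite{ip} used ranks, and Auddy and Yuan \cite{ay} determined the effect of the dimension. Yet an edge, a pole or a rough density can carry much more information, as Pham \cite{pham} exploited for bounded sources.

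Faster rates with an unknown error law have recently been studied in location and regression models, by Kao et al.\ \cite{kxz}, Compton and Valiant \cite{cv}, Compton and Schramm \cite{cs}, and Wang and Gao \cite{wg}. These works treat particular classes of symmetric laws, such as log-concave ones. They do not apply directly to ICA, where the regressors are themselves unknown sources.

Achard \cite{achard} studied the quadratic dependence, a contrast for ICA with an adjustable kernel. It vanishes at independence for every bandwidth, so that smoothing introduces no asymptotic bias. She argued that the bandwidth can therefore be used to accelerate convergence, and left open both the size of the gain and a rule for obtaining it. We address these two questions for the estimation of the separating matrix, allowing arbitrary estimators in place of a family of kernels.

Section \ref{sec.def} shows that, once the observations are doubled, an equivariant estimator cannot be both stable and wrong. This gives finite-sample error bounds and a selection rule. Section \ref{sec.prop} contains the main result. Under the assumptions stated in the abstract, the rate for a source in an \emph{arbitrary} class is that of a regression with a single slope, up to a logarithmic factor in the sample size. The procedure need not know which class of a countable list is the right one, and its error bounds remain valid when none is. In pointwise density estimation, by contrast, confidence intervals cannot adapt in this way \cite{low}.

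Several ideas are borrowed. Stability under resampling was proposed as a diagnostic for ICA by Meinecke et al.\ \cite{mei}. The combination of symmetry and equivariance appears in Oja et al.\ \cite{oja}, and inference from median-unbiased batches in Kuchibhotla et al.\ \cite{hulc}. Our second copy of the data plays a role similar to that of knockoffs \cite{bc}. The proof of the main result uses estimation by pairwise tests \cite{birge}, Stein's exchangeable pairs \cite{stein}, the irreversibility of non-Gaussian autoregressions \cite{weiss} and the hybrid argument of cryptography \cite{gm}. To our knowledge, the doubling bound and the reduction to regression are new.

\section{Definitions and estimation of the error}\label{sec.def}

\subsection{Model and estimators}

We observe independent copies of $X=AS\in\Real^K$, where $K\ge2$ and $A$ is invertible. The sources $S_1,\ldots,S_K$ are independent, with mean zero and variance one. The rows of $A^{-1}$ are denoted by $w_k$, so that $w_kX=S_k$.

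A \emph{form} is a nonzero row vector, considered up to a scalar factor. The angle
\[
\angle(u,v)=\arccos|\operatorname{corr}(uX,vX)|
\]
is a metric on forms. In particular, $\tan\angle(w,w_k)$ is the ratio of interference to signal in the output $wX$.

Let $\Sigma$ be the covariance of $X$, and let $\hangle$ be the angle computed from an estimate $\widehat\Sigma$, obtained from separate data. We say that $\widehat\Sigma$ is \emph{accurate} if $0.995\,\Sigma\preceq\widehat\Sigma\preceq1.005\,\Sigma$. A linear map multiplies angles by at most its condition number, so in this case
\begin{equation}\label{eq.angles}
\angle/1.01\le\hangle\le1.01\,\angle .
\end{equation}
The empirical second moment matrix of $N$ observations is accurate with probability tending to one. If $ES_k^4\le M$ for all $k$, Chebyshev's inequality bounds the probability of failure by $CK^2M/N$.

\begin{defn}[Estimator]
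An estimator $T$, possibly randomised, maps a sample to a finite set of forms, for instance the rows of a separating matrix. It is equivariant if, for every sample $(x_i)$ and every invertible $B$, the set $T((Bx_i))$ has the same law as $T((x_i))B^{-1}$.
\end{defn}

Any rule becomes equivariant after \emph{random whitening}. By this we mean multiplying the data by $O\widehat\Sigma_0^{-1/2}$, applying the rule, and expressing the resulting forms in the original coordinates. Here $\widehat\Sigma_0$ is the second moment matrix of the sample, or of a fixed part of it, and $O$ is a uniformly distributed orthogonal matrix. If $\widehat\Sigma_0$ is singular, the empty set is returned.

\begin{defn}[Error and deviation]
For a finite set $\cL$ of forms and a form $u$, let
\begin{align*}
\err(\cL,u)&=\max\{\angle(v,u):v\in\cL,\ \angle(v,u)\le1.3\},\\
\dev(\cL,u)&=\max\{\hangle(v,u):v\in\cL,\ \hangle(v,u)\le1.2\},
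\end{align*}
with the value $\pi/2$ when the set is empty.
\end{defn}

Thus $\err(\cL,w_k)$ is small when $S_k$ is recovered accurately by every output whose absolute correlation with it is at least $\cos1.3\approx0.27$, and there is such an output. For a consistent estimator of $A^{-1}$, it is eventually the usual angular error of the row associated with $S_k$. The deviation can be computed from the data.

\subsection{Doubling the observations}

A \emph{doubled observation} is a vector $(X,X')\in\Real^{2K}$ made of two independent observations. It follows an ICA model with $2K$ sources, and we estimate its covariance by $\widehat\Sigma\oplus\widehat\Sigma$. Its law is unchanged when $S_j$ and $S_j'$ are exchanged for any one index $j$. The statistician does not know these symmetries, but an equivariant estimator has to respect them.

\begin{lem}\label{lem.double}
Let $\widehat\Sigma$ be accurate, and let $\cL$ be the output of any equivariant estimator on any number of doubled observations. Then, for every fixed form $w$ on $\Real^K$,
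\[
P\Big(\min_k\sin\angle(w,w_k)\le9\dev(\cL,(w,0))\Big)\ge\frac12 .
\]
\end{lem}

See appendix \ref{app.double} for the proof. The sources may be asymmetric, discrete or Gaussian, and the estimator need not be consistent. The form $w$ may come from any method applied to separate data.

\subsection{Selection of an estimator}

Let $T_1,T_2,\ldots$ be equivariant estimators on $\Real^{2K}$, each returning at most $L$ forms, where $L\ge2K$. Fix $\alpha\in(0,1)$ and weights $\pi_i>0$ with $\sum\pi_i\le1$. Given $N$ observations, put
\[
B_i=\Big\lceil144\log\frac{L}{\alpha\pi_i}\Big\rceil,\qquad
n_i=\Big\lfloor\frac{N}{4B_i}\Big\rfloor .
\]
For each of the finitely many $i$ with $n_i\ge1$, proceed as follows.
\begin{enumerate}
\item Run $T_i$ on $2B_i$ disjoint batches of $n_i$ doubled observations.
\item Whenever one of the first $B_i$ batches returns a form $(w,w')$ with $w\ne0$, call $w$ a proposal.
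\item For each proposal $w$, compute $\dev(\cL,(w,0))$ on the other $B_i$ batches. Its \emph{radius} $R(w)$ is nine times the $\lceil2B_i/3\rceil$-th smallest value.
\end{enumerate}
Finally, go through all the proposals of radius at most $1/20$ in order of increasing radius. Retain a proposal if its angle $\hangle$ with every form already retained exceeds $1/2$.

Let $r_{ik}$ be the $3/4$-quantile of $\err(T_i,(w_k,0))$ on $n_i$ doubled observations, under the true source laws.

\begin{thm}\label{thm.select}
Conditionally on an accurate $\widehat\Sigma$, the following statements hold together with probability at least $1-\alpha$.
\begin{itemize}
\item[(i)] Each retained form $w$ satisfies $\sin\angle(w,w_k)\le R(w)$ for some source $k$, and different forms correspond to different sources.
\item[(ii)] For every $k$ with $\min_ir_{ik}\le1/400$, a form $\widehat w_k$ corresponding to $S_k$ is retained, and
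\[
\sin\angle(\widehat w_k,w_k)\le R(\widehat w_k)\le19\min_ir_{ik}.
\]
\end{itemize}
\end{thm}

This is proved in appendix \ref{app.select}. The best estimator may differ from one source to another.

\subsection{Choice of the bandwidth}

For $Y\in\Real^d$ and a square integrable kernel $\mathcal K$, the empirical quadratic dependence of \cite{achard} is
\[
\widehat Q_h(Y)=\frac12\int\Big\{\widehat E\prod_{k=1}^d\mathcal K_h\Big(y_k-\frac{Y_k}{\sigma_k}\Big)-\prod_{k=1}^d\widehat E\,\mathcal K_h\Big(y_k-\frac{Y_k}{\sigma_k}\Big)\Big\}^2dy .
\]
Here $\mathcal K_h=\mathcal K(\cdot/h)/h$, $\widehat E$ is the sample average, and we take for $\sigma_k$ the empirical standard deviation of $Y_k$. Let $T_h$ minimise $\widehat Q_h$, after random whitening, over a fixed compact set of invertible transformations.

Theorem \ref{thm.select} applies to any finite grid $H$ of bandwidths, with $L=2K$ and equal weights. For each source whose best error quantile is at most $1/400$, the selected form has radius at most $19$ times that quantile. The comparison is with $T_h$ on a doubled sample of size of order $N/\log(K|H|/\alpha)$. For a dyadic grid between two powers of $N$, the sample size is therefore reduced by a factor of order $\log\log N$. The rule needs $O(\log(K|H|/\alpha))$ minimisations for each bandwidth, and no expression for the bias or the variance.

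\section{Asymptotic properties}\label{sec.prop}

It remains to find which errors are attainable at all. In this section $K$ is fixed.

\subsection{The regression rate of a class}

Fix $M\ge3$ and $0<\gamma\le1$. Let $\cS$ be the set of laws with mean zero and variance one such that
\begin{equation}\label{eq.class}
ES^4\le M,\qquad \TV(S,S+t)\le M|t|^\gamma\quad\text{for all real }t,
\end{equation}
where $\TV$ is the total variation distance between laws. Since $\gamma$ may be arbitrarily small, this allows jumps, integrable power singularities and nowhere differentiable densities. A nonempty class $\cC\subset\cS$ is \emph{admissible} if its weak closure does not contain the standard Gaussian law. No other structure is assumed.

\begin{defn}[Regression rate]
Consider $n$ independent copies of $(y,z)$, where
\[
y=\beta z+\sigma S,
\]
$z$ is uniform on $[-1,1]$, and $S$ is independent of $z$. We denote by $\rho_n(\cC)$ the infimum of the numbers $r$ for which some estimator satisfies $P(|\widehat\beta-\beta|\le r\sigma)\ge3/4$ for all $\beta\in\Real$, all $\sigma>0$ and all laws of $S$ in $\cC$.
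\end{defn}

This sequence is nonincreasing, and noninteger indices are rounded down. Least squares gives the upper bound in
\begin{equation}\label{eq.rho}
\tfrac12(4Mn)^{-1/\gamma}\le\rho_n(\cC)\le Cn^{-1/2}.
\end{equation}
For the lower bound, the samples with $\sigma=1$ and slopes $0$ and $(4Mn)^{-1/\gamma}$ are at distance at most $1/4$ in total variation.

\subsection{Reduction of source separation to regression}

One would like to regress a preliminary estimate of $S_k$ on preliminary estimates of the other sources. However, those estimates contain a small amount of $S_k$. When the other sources are rough, the resulting dependence need not be small in total variation, and an arbitrary regression estimator may fail. The next lemma overcomes this difficulty.

\begin{lem}\label{lem.reduce}
Let $\cC$ be admissible and $d\ge2$. There are a constant $C$ and an equivariant estimator $T$ on $\Real^d$, returning at most $3^d$ forms, with the following property. If all $d$ source laws are in $\cS$ and that of $S_k$ is in $\cC$, then for every invertible $A$ and every sample size $N\ge C$,
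\[
P\big(\err(T,w_k)\le C\rho_{N/(C\log N)}(\cC)\big)\ge3/4 .
\]
\end{lem}

The proof, in appendix \ref{app.reduce}, rests on the following mechanism. Resampling the data according to a wrong separation moves the true source by one step of an autoregression. After a bounded number of such steps, the total displacement has a Lipschitz density and can serve as a regressor. The regression estimator then tells which end of the path is the source. It follows that a single step is detectably irreversible, whereas resampling according to a correct separation is reversible.

\subsection{Adaptation and optimality}

\begin{thm}\label{thm.main}
Let $\cC_1,\cC_2,\ldots$ be any admissible classes and let $\alpha\in(0,1)$. There are constants $C_i$ and a procedure which returns forms and radii from $\widehat\Sigma$ and $N$ observations, such that the following holds for every invertible $A$. Conditionally on an accurate $\widehat\Sigma$, with probability at least $1-\alpha$:
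\begin{itemize}
\item[(i)] Whatever the source laws, in $\cS$ or not, each returned form $w$ satisfies $\sin\angle(w,w_k)\le R(w)\le1/20$ for some source $k$, and different forms correspond to different sources.
\item[(ii)] Suppose that all source laws are in $\cS$. For all $k$ and $i$ such that the law of $S_k$ is in $\cC_i$ and $N\ge C_i$, a form $\widehat w_k$ is returned with
\[
\sin\angle(\widehat w_k,w_k)\le R(\widehat w_k)\le C_i\,\rho_{N/(C_i\log N)}(\cC_i).
\]
\end{itemize}
The constant $C_i$ depends only on $\cC_i$, $i$, $K$, $M$, $\gamma$ and $\alpha$.
\end{thm}

To obtain this theorem, apply theorem \ref{thm.select} to the estimators of lemma \ref{lem.reduce}, with $d=2K$, $L=3^{2K}$ and $\pi_i=1/(i(i+1))$. By (\ref{eq.rho}), the condition $r_{ik}\le1/400$ holds for $N\ge C_i$. The other sources may be Gaussian, and they need not belong to any of the classes.

The converse holds even if the laws of the other sources are known.

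\begin{thm}\label{thm.lower}
Let $\cC\subset\cS$ be nonempty, and fix laws in $\cS$ for the sources other than $S_k$. Suppose that one of them, $S_j$, has a density bounded by $M$, and let $\Lambda\ge1$ satisfy $P(|S_j|>\Lambda)\le1/(100N)$. Suppose that an estimator $T$ based on $N$ observations satisfies $P(\err(T,w_k)\le r)\ge3/4$ for all invertible $A$ and all laws of $S_k$ in $\cC$. Then, for $N\ge C$,
\[
r\ge\frac{\rho_{C\Lambda N}(\cC)}{2\Lambda},
\]
where $C$ depends only on $K$ and $M$.
\end{thm}

This is proved in appendix \ref{app.lower}. When $S_j$ is bounded, $\Lambda$ is a constant. The minimax error $e_N(\cC)$, defined as the infimum of the numbers $r$ in theorem \ref{thm.lower}, then satisfies
\[
C^{-1}\rho_{CN}(\cC)\le e_N(\cC)\le C\rho_{N/(C\log N)}(\cC)
\]
for every admissible class and all large $N$. When $S_j$ has exponential tails, the lower bound holds with $\Lambda$ of order $\log N$.

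As an illustration, consider the laws in $\cS$ with a finite lower endpoint $a$ and $P(S\le a+t)\ge t^\nu/M$ for $0<t\le1$. Their endpoints are uniformly bounded, so this class is admissible when nonempty. Let $\widehat\beta$ maximise $b\mapsto\min_i(y_i-bz_i)$. With probability $3/4$, each of the groups $z_i\ge1/2$ and $z_i\le-1/2$ contains an error below $a+Cn^{-1/\nu}$, and then $|\widehat\beta-\beta|\le2C\sigma n^{-1/\nu}$. Theorem \ref{thm.main} turns this elementary calculation into a certified separation error of order $(\log N/N)^{1/\nu}$, for all rational $\nu>0$ at once.

\section{Conclusion}

After doubling, the variability of any equivariant estimator bounds its error. The absence of a tradeoff with bias, noticed for the quadratic dependence, is thus a property of the ICA model itself. Under the conditions of theorems \ref{thm.main} and \ref{thm.lower}, the gain available over a class of sources is that of simple regression, up to a logarithmic factor in the sample size.

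We do not know whether this factor is necessary. The selection rule is explicit, but it is compared with estimators run on doubled data, and its constants have not been optimised. The estimator of lemma \ref{lem.reduce} searches a grid whose size is polynomial in $N$ with an exponent depending on $K$ and $\gamma$. We do not claim that minimisers of the quadratic dependence alone attain the regression rate of every class.

\section*{Appendix}
\appendix

\section{Proof of lemma \ref{lem.double}}\label{app.double}

Normalise $w$ so that $wX=\sum c_jS_j$ with $\sum c_j^2=1$. Put $s=\min_k\sin\angle(w,w_k)$, so that $s^2=1-\max_jc_j^2$. We may assume that $s>0$.

Let $j_0$ be the first index such that $c_1^2+\cdots+c_{j_0}^2>1/2$. The sums of $c_j^2$ over $j<j_0$ and over $j>j_0$ are both at most $1/2$, and their total is at least $s^2$. Hence there is a set $J$ such that $p=\sum_{j\in J}c_j^2$ lies in $[s^2/2,1/2]$.

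Let $B$ be the linear involution of $\Real^{2K}$ that exchanges $S_j$ and $S_j'$ for $j\in J$. It preserves the law of $(X,X')$, and hence angles. By equivariance, $\cL B$ has the same law as $\cL$. The forms $t=(w,0)$ and $t'=tB$ have correlation $1-p$, so
\[
s\le\sqrt{2p}\le\angle(t,t')\le\pi/3 .
\]

Put $r=s/8$. Let $\mathcal E(t)$ be the event that $\cL$ contains a form at angle less than $r$ from $t$, and none at an angle in $[r,1.18]$. The events $\mathcal E(t)$ and $\mathcal E(t')$ have the same probability. They are disjoint, because a form within $r$ of $t'$ makes with $t$ an angle between $7r$ and $\pi/3+1/8<1.18$. Thus $P(\mathcal E(t))\le1/2$.

Suppose now that $9\dev(\cL,t)<s$. Then some $v\in\cL$ has $\hangle(v,t)\le1.2$, and by (\ref{eq.angles}) every such $v$ has $\angle(v,t)\le1.01s/9<r$. Moreover, $\angle(v,t)\le1.18$ implies $\hangle(v,t)\le1.2$. Therefore $\mathcal E(t)$ occurs, which proves the lemma.

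\section{Proof of theorem \ref{thm.select}}\label{app.select}

Fix $i$ and condition on its first $B_i$ batches, which give at most $LB_i$ proposals. If a proposal satisfies $R(w)<\min_k\sin\angle(w,w_k)$, the inequality of lemma \ref{lem.double} fails on at least $2B_i/3$ of the other batches. By Hoeffding's inequality, this has probability at most $e^{-B_i/18}$.

Next fix $k$ with $r=r_{ik}\le1/400$. Except with probability $4^{-B_i}$, one of the first batches returns a form $(w,w')$ within $r$ of $(w_k,0)$. Deleting $w'$ cannot decrease the absolute correlation with $S_k$, so $\angle(w,w_k)\le r$.

Consider one of the other batches, and suppose that $\err(\cL,(w_k,0))\le r$. Every $v\in\cL$ with $\hangle(v,(w,0))\le1.2$ is within $1.212+r<1.3$ of $(w_k,0)$, hence within $r$ of it. There is at least one such $v$, so $\dev(\cL,(w,0))\le2.02r$. Each batch has this property with probability at least $3/4$. Hence $R(w)\le19r\le1/20$, except with probability $e^{-B_i/72}$.

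Put $y=L/(\alpha\pi_i)\ge4$. Since $Be^{-B/36}\le14$ for all $B>0$, the exceptional probabilities for the index $i$ sum to at most
\[
LB_ie^{-B_i/18}+2Ke^{-B_i/72}\le14Ly^{-4}+Ly^{-2}\le\alpha\pi_i .
\]
Outside all the exceptional events, each proposal of radius at most $1/20$ is within $0.051$ of some $w_k$. Two such proposals have $\hangle<0.11$ if they correspond to the same source, and $\hangle>1.4$ otherwise. The last step therefore retains one proposal of least radius for each source represented. This gives (i) and (ii).

\section{Proof of lemma \ref{lem.reduce}}\label{app.reduce}

Constants may depend on $\cC$, $d$, $M$ and $\gamma$, and $N$ is assumed large. Put $n=\lfloor N/(C_0\log N)\rfloor$, where $C_0$ is chosen last, and write $\rho_n=\rho_n(\cC)$. Vector norms are Euclidean, and $e_k$ is the $k$-th coordinate vector.

\subsection*{Step 1. A finite set of candidates}

Apply random whitening based on the first half of the sample. This ensures equivariance. The new mixing matrix, still denoted by $A$, is such that $A^TA$ is the inverse of the empirical second moment matrix of the sources. With probability at least $0.95$,
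\begin{equation}\label{eq.white}
\|A^TA-I\|\le CN^{-1/2}.
\end{equation}
We condition on such an $A$ and use only the second half of the sample from now on.

A \emph{candidate} is a pair $p=(w,a)$ of a row and a column with
\[
|w|=1,\qquad wa=1,\qquad |a-w^T|\le C_1N^{-1/2}.
\]
For $C_1$ large, the \emph{true pair} $p^*=(w_k/|w_k|,\,|w_k|Ae_k)$ is a candidate. Let $\cN$ be a $\delta$-net of the candidates, with $\delta=N^{-2/\gamma}$ and $|\cN|\le N^C$.

We may assume that $p^*\in\cN$. To see this, list the index $k$ first. The nearest net point $(w,a)$ has $wA$ proportional to $(1,\tau)$ and $A^{-1}a$ proportional to the column with blocks $1$ and $\tau'$, where $\tau,\tau'=O(\delta)$. It is exactly the true pair of the matrix $AF$, where
\[
F=\begin{pmatrix}1&-\tau\\0&I\end{pmatrix}
\begin{pmatrix}1&0\\ \tau'/(1+\tau\tau')&I\end{pmatrix}.
\]
Each factor translates some coordinates by a linear function of the others. Conditioning on the latter and using (\ref{eq.class}) and the triangle inequality, we get $\TV(FS,S)\le C\delta^\gamma$. Replacing $A$ by $AF$ thus changes probabilities by $O(1/N)$ and angles by $O(\delta)$, and preserves (\ref{eq.white}) up to the constant. Finally, $\delta\le\rho_n$ by (\ref{eq.rho}).

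\subsection*{Step 2. An exchangeable pair}

We test a candidate $p=(w,a)$ against a challenger $p'=(v,b)$. From two independent observations $X$ and $X'$, form
\[
\widetilde X=X'+aw(X-X'),\qquad x=vX,\qquad\widetilde x=v\widetilde X .
\]
Define also the known numbers
\[
\lambda=(va)(wb),\qquad\theta=|w-(wb)v| .
\]
No test is made if $\theta=0$.

If $p=p^*$, then $\widetilde X$ takes its $k$-th source from $X$ and its other sources from $X'$. Hence $(x,\widetilde x)$ is exchangeable, whatever the challenger.

If $p'=p^*$, then $x=\sigma S_k$ with $\sigma=1+O(N^{-1/2})$. Put $c=wA$ and $\kappa=A^{-1}a$. A direct computation gives
\begin{equation}\label{eq.ar}
\widetilde x=\lambda x+U,\qquad U=\sigma\{(1-\lambda)S_k'+\xi\},\qquad
\xi=\kappa_k\sum_{j\ne k}c_j(S_j-S_j'),
\end{equation}
with $\lambda=c_k\kappa_k$. The variables $x$, $S_k'$ and $\xi$ are independent. By (\ref{eq.white}), $|c|=1+O(N^{-1/2})$ and $\kappa=c^T+O(N^{-1/2})$. Since $c\kappa=1$, we have
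\begin{equation}\label{eq.theta}
\sum_{j\ne k}c_j^2=\theta^2\{1+O(N^{-1/2})\},\qquad
1-\lambda=\sum_{j\ne k}c_j\kappa_j=\theta^2+O(\theta N^{-1/2}).
\end{equation}
In particular, $\theta=(1+o(1))\sin\angle(w,w_k)$.

In steps 3 to 5 we construct, for each $(p,p')$, a bounded number of statistics with values in $[-1,1]$. Each uses $O(n)$ independent copies of $(x,\widetilde x)$. They have two properties:
\begin{itemize}
\item[(a)] If $(x,\widetilde x)$ is exchangeable, they all have mean zero.
\item[(b)] If $p'=p^*$, $\theta\ge C_2\rho_n$ and $\angle(w,w_k)\le1.5$, then one of them has mean at least $1/C$ in absolute value.
\end{itemize}
Let $\varepsilon\in(0,1)$ be a small constant, fixed in step 4. Step 3 treats $\theta\ge\varepsilon/\sqrt n$, and steps 4 and 5 treat smaller $\theta$.

\subsection*{Step 3. Large interference}

Consider the antisymmetric functions of $(x,\widetilde x)$
\[
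g_{s,t}=(\widetilde x-x)\big(e^{i(sx+t\widetilde x)}+e^{i(tx+s\widetilde x)}\big).
\]
We claim that there are a finite set $G\subset\Real^2$ and a constant $C$ such that
\begin{equation}\label{eq.coarse}
\max_{(s,t)\in G}|Eg_{s,t}|\ge\theta^2/C
\end{equation}
whenever $p'=p^*$, $\theta\sqrt N\ge C$ and $\angle(w,w_k)\le1.5$.

Otherwise, there is a sequence of such models and candidates with $\theta\sqrt N\to\infty$ and $Eg_{s,t}/\theta^2\to0$ for all rational $s,t$. Since $\theta$ is bounded, $N\to\infty$. Along a subsequence, $c$ and $\theta$ converge and the source laws converge weakly. The bound on fourth moments gives convergence of the expectations used below. We show that the limit law of $x$ is Gaussian, which contradicts admissibility.

Suppose first that $\theta$ has a positive limit. In the limit, $\widetilde x=\lambda x+U$ with $U$ independent of $x$ and $\lambda=c_k^2\in(0,1)$. By continuity, $Eg_{s,t}=0$ for all $s,t$. The characteristic function $\psi$ of $(x,\widetilde x)$ therefore satisfies
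\[
(\partial_t-\partial_s)\{\psi(s,t)-\psi(t,s)\}=iEg_{s,t}=0 .
\]
The difference in braces vanishes on the diagonal, hence everywhere. Now $\psi(s,t)=\psi_x(s+\lambda t)\psi_U(t)$. With $\phi=\log\psi_x$, the mixed derivative of $\log\psi$ near the origin gives
\[
\phi''(s+\lambda t)=\phi''(t+\lambda s).
\]
The two arguments vary independently, so $\phi''$ is constant near zero. Thus $x$ has the moments of a Gaussian law, and is Gaussian.

Suppose next that $\theta\to0$. Put $u=s+t$ and
\[
\Delta=\widetilde x-x=\sigma\{(1-\lambda)(S_k'-S_k)+\xi\}.
\]
Then $g_{s,t}=e^{iux}(2\Delta+iu\Delta^2)+O(|\Delta|^3)$. By (\ref{eq.theta}), $1-\lambda\sim\theta^2$, $E\xi^2\sim2\theta^2$ and $E|\Delta|^3=O(\theta^3)$. Hence
\[
Eg_{s,t}=2\theta^2E\{(iu-x)e^{iux}\}+o(\theta^2).
\]
In the limit, $\psi_x'(u)=-u\psi_x(u)$, so $x$ is again Gaussian. This proves (\ref{eq.coarse}).

For $(s,t)\in G$, take as statistics the signs of the real and imaginary parts of the sum of $g_{s,t}$ over $\lceil C_3n/\varepsilon^2\rceil$ pairs. They satisfy (a). If $\theta\ge\varepsilon/\sqrt n$, then $\theta\sqrt N$ is large and (\ref{eq.coarse}) applies. Since $E|g_{s,t}|^2\le C\theta^2$, Chebyshev's inequality gives (b) in this range, for $C_3$ large.

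\subsection*{Step 4. Construction of a uniform regressor}

Define a random map by $\Gamma y=\lambda y+(\widetilde x^\circ-\lambda x^\circ)$, where $(x^\circ,\widetilde x^\circ)$ is a fresh copy of $(x,\widetilde x)$ at each application. This map can be computed from the data. Put $m=\lceil2/\gamma\rceil$.

Assume in this step that $p'=p^*$ and $C_2\rho_n\le\theta\le\varepsilon/\sqrt n$. The constants here do not depend on $\varepsilon$. For large $N$ we have $N\ge n/\varepsilon^2$, so (\ref{eq.theta}) gives $|1-\lambda|\le C\theta\varepsilon/\sqrt n$. Also $|\kappa_k|=1+o(1)$. By (\ref{eq.ar}),
\[
\frac{\Gamma^mx-x}{\theta}=V+Z,\qquad
V=\frac\sigma\theta\sum_{l=0}^{m-1}\lambda^l\xi_l,
\]
where the $\xi_l$ are independent copies of $\xi$. The remainder $Z$ consists of $(\lambda^m-1)x/\theta$ and of the terms involving copies of $S_k'$. Thus $V$ is independent of $(x,Z)$, and $EZ^2\le C\varepsilon^2/n$.

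Translation by $\pi/t$ changes the sign of a characteristic function at $t$. Hence (\ref{eq.class}) gives $|\psi_{S_j}(t)|\le C|t|^{-\gamma}$. We have
\[
\psi_V(t)=\prod_{l=0}^{m-1}\prod_{j\ne k}
\big|\psi_{S_j}(\sigma\lambda^l\kappa_kc_jt/\theta)\big|^2 ,
\]
and $|c_j|\ge\theta/C$ for some $j\ne k$. Therefore
\[
\max(0,1-Ct^2)\le\psi_V(t)\le C(1+|t|)^{-4}.
\]
By Fourier inversion, $V$ has an even, $C$-Lipschitz density $q$ with $q(0)\ge1/C$. There is consequently a constant $\ell>0$ such that $q\ge1/C$ on $[-\ell,\ell]$.

We now define a statistic $\Phi\in\{0,1\}$ of a pool of $C_4n$ pairs $(y,y')$.
\begin{enumerate}
\item Compute $z=(y'-y)/(\theta\ell)$ for each pair, and divide $[-1,1]$ into $J=\lceil\sqrt n/\varepsilon\rceil$ equal bins.
\item Repeat $n$ times: draw a bin uniformly, and select the first unused pair whose $z$ lies in it. If there is none, put $\Phi=0$ and stop.
\item Apply to the selected points $(y,z)$ a regression estimator which has error at most $2\rho_n\sigma$ with probability at least $3/4$ over $\cC$. Put $\Phi=1$ if $\widehat\beta>-\theta\ell/2$, and $\Phi=0$ otherwise.
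\end{enumerate}

Suppose that the pool consists of independent copies of $(x,\Gamma^mx)$. Each bin has probability at least $1/(CJ)$. For $C_4$ large, Chernoff's bound shows that, with probability $1-o(1)$, every bin contains at least $2n/J$ pairs and is drawn at most $2n/J$ times. We may therefore analyse the selection from an infinite pool.

The selected triples $(x,Z,z)$ are then independent and identically distributed. Relative to the product of the original law of $(x,Z)$ and the uniform law on $[-1,1]$, their density is
\[
q(\ell z-Z)/\overline q(z),
\]
where $\overline q(z)$ is the average of $z'\mapsto Eq(\ell z'-Z)$ over the bin containing $z$. We have
\[
\overline q(z)\ge1/C,\qquad|q(\ell z-Z)-\overline q(z)|\le C(|Z|+E|Z|+1/J).
\]
The $\chi^2$ divergence from the product law is thus at most $C\varepsilon^2/n$. By Pinsker's inequality, the $n$ selected points $(y,z)=(x,z)$ are within $C\varepsilon$, in total variation, of a regression sample with slope $0$ and errors $\sigma S_k$.

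If the pool consists instead of copies of $(\Gamma^mx,x)$, the same argument applies with $-V$ and $-Z$. In this case $y=x-\theta\ell z$, so the slope is $-\theta\ell$.

Choose $C_2$ so that $2\rho_n\sigma<\theta\ell/2$, and choose $\varepsilon$ small. Writing $\Phi(y,y')$ for the statistic of a pool of independent copies of $(y,y')$, we obtain
\begin{equation}\label{eq.ends}
E\Phi(x,\Gamma^mx)-E\Phi(\Gamma^mx,x)\ge\tfrac12-C\varepsilon-o(1)\ge\tfrac13 .
\end{equation}

\subsection*{Step 5. From several steps to one}

The two expectations in (\ref{eq.ends}) need not be equal when $(x,\widetilde x)$ is exchangeable. We therefore use
\[
\Psi=\frac1m\sum_{j=0}^{m-1}\Big\{\Phi(\Gamma^jx,\Gamma^{m-1-j}\widetilde x)-\Phi(\Gamma^j\widetilde x,\Gamma^{m-1-j}x)\Big\},
\]
with fresh data for all applications of $\Gamma$. This statistic uses $O(n)$ pairs. Under exchangeability the two terms of each difference have the same law, so (a) holds.

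Under the assumptions of step 4, $(x,\widetilde x)$ has the law of $(x,\Gamma x)$ by (\ref{eq.ar}). Put $f_j=E\Phi(\Gamma^jx,\Gamma^{m-j}x)$, where the two paths are independent given $x$. The $j$-th difference has mean $f_j-f_{j+1}$. By (\ref{eq.ends}),
\[
E\Psi=\frac{f_0-f_m}{m}\ge\frac1{3m}.
\]
Together with step 3, this proves (b).

\subsection*{Step 6. The estimator}

Let $\eta>0$ be the constant lower bound in (b). Average each statistic over $\lceil C_5\log N\rceil$ independent batches. The sample is large enough if $C_0$ is large, since different statistics and different $(p,p')$ may share the same batches. Reject $p\in\cN$ if, for some $p'\in\cN$, one of the averages has absolute value at least $\eta/2$.

There are at most $N^C$ averages. For $C_5$ large, Hoeffding's inequality shows that, with probability at least $0.95$, all of them differ from their means by less than $\eta/2$. Then $p^*$ survives by (a). By (b), every surviving $(w,a)$ satisfies
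\[
\angle(w,w_k)\le C\rho_n\qquad\text{or}\qquad\angle(w,w_k)>1.5 .
\]

Return a maximal set of surviving forms whose pairwise Euclidean angles exceed $1.4$. Their unit representatives are at mutual distance at least one, so there are at most $3^d$ of them. By (\ref{eq.white}), Euclidean angles and $\angle$ agree up to a factor $1+o(1)$. By maximality, one returned form is within Euclidean angle $1.4$ of $w_k$, and hence within $C\rho_n$ of it. Thus $\err(T,w_k)\le C\rho_n$. The total probability of failure is at most $0.1+o(1)$, which proves the lemma.

\section{Proof of theorem \ref{thm.lower}}\label{app.lower}

By (\ref{eq.rho}), we may assume that $r\le1$. We construct a regression estimator from $T$.

Let $g$ be the density of $S_j$. Accept each regression observation $(y,z)$ with probability $g(\Lambda z)/M$. The acceptance rate is at least $1/(4M\Lambda)$, so $C\Lambda N$ observations give $2N$ acceptances with probability at least $0.99$. For an accepted observation, $\Lambda z$ has the law of $S_j$ conditioned on $|S_j|\le\Lambda$, and is independent of the regression error.

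Put $X_k=y$ and $X_j=\Lambda z$, and simulate the other coordinates independently from their known laws. Up to $0.02$ in total variation, we obtain $2N$ observations of the ICA model
\[
X_k=\sigma S_k+(\beta/\Lambda)S_j,\qquad X_l=S_l\quad(l\ne k).
\]
Run $T$ on one half, and compute $\widehat\Sigma$ on the other. For $N\ge C$, with probability at least $0.7$ the construction succeeds, $\widehat\Sigma$ is accurate and $\err(T,w_k)\le r$.

The coordinate forms of index $l\ne k$ span the orthogonal complement of $w_k$. Select the returned form $u$ that is farthest from this span in the angle $\hangle$. By (\ref{eq.angles}),
\[
\pi/2-\angle(u,w_k)\ge(\pi/2-r)/1.01^2 .
\]
Thus $\angle(u,w_k)\le r+0.04\le1.3$, and therefore $\angle(u,w_k)\le r$.

The coefficients of $S_k$ and $S_j$ in $uX$ are $u_k\sigma$ and $u_k\beta/\Lambda+u_j$. Consequently $\widehat\beta=-\Lambda u_j/u_k$ satisfies
\[
|\widehat\beta-\beta|\le\Lambda\sigma\tan r\le2\Lambda r\sigma .
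\]
The median of three independent repetitions satisfies this bound with probability at least $0.784>3/4$. Hence $\rho_{C\Lambda N}(\cC)\le2\Lambda r$.

\end{document}
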